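# Transfer Law Analysis in Federated Learning: What Does a Single Client Know About the Optimal Model Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a model size for Federated Learning (FL) is expensive, so it is tempting to tune the size on one client. A recent scaling law study supports this practice by comparing the minimizers of the federated and single-client loss curves. This paper asks how the curves themselves are related. For Gaussian linear models with $d$ parameters and $N$ samples in total, we prove a transfer law: the estimation error of the converged global model is asymptotically $d/N$ times the test loss of the local models. The law covers FedProx with any proximal weight and FedAvg with complete local training. Its error bound is uniform in the number of clients, the covariance spectrum and the heterogeneity of the clients' targets. We then determine the optimal model size, including its leading constant. Problems with the same centralized and single-client optima can have federated optima that differ by a power of $N$. Moreover, when a fixed dataset is split among more clients, the optimum can fall as a negative power of their number and then rise as a positive power.

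## 1 Introduction

Scaling laws let practitioners select a model size without training every candidate (Kaplan et al. 2020; Hoffmann et al. 2022). Such guidance is especially valuable in Federated Learning (McMahan et al. 2017), where each trial occupies a whole network.

Chen et al. (2025) study this problem through a PAC-Bayes bound for quadratic losses, in the limit of many rounds. They conclude that the optimal size decays as a power of the number of clients and is close to the average of the clients' own optimal sizes. As evidence, they plot the federated and single-client curves together and compare the two optima. This leaves a more basic question: ***Does the loss curve of a single client determine the loss curve of the federation, and if so, by what rule?***

We answer it in a linear model, working with the test loss itself. The rule is

$$\text{federated loss}\;\approx\;\text{best loss at size }d\;+\;\frac dN\times\text{local loss}.$$

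The federation therefore depends on the height of the local curve at large sizes, far beyond the local optimum.

Our contributions are as follows:

1. We prove the rule with a non-asymptotic multiplicative error. Clients may be overparameterized and may have different targets.
2. We obtain three insights: (i) the local test loss acts as the noise level of the federation; (ii) this loss can be measured without communication; (iii) the federated optimal size is not determined by the single-client optimum and need not be monotone in the number of clients.
3. We show that any fixed positive proximal weight restores the centralized optimal size in the same scaling regime.

## 2 Related Work

**Precise Analysis of Distributed Training.** Rosenblatt and Nadler (2016) and Dobriban and Sheng (2021) compute the efficiency of one-shot averaging when each client has more samples than parameters. The latter also study the proximal iteration used here. Su, Xu, and Yang (2023) bound the error of FedAvg and FedProx, with a factor that diverges as local training becomes complete. Cheng, Chadha, and Duchi (2023) and Alrashdi, Dhifallah, and Sifaou (2026) analyze personalized and multi-task estimators when dimension and local sample size are proportional.

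The closest work is by Schnoor, Tiomoko, and Jung (2026). They compute the local test errors of graph-coupled least-squares classifiers, whose objective on a complete graph is ours. Their formulas assume a fixed number of underparameterized clients and bounded condition numbers. They allow general graphs and client-specific covariances, which we do not. We allow any number of clients, any spectrum and vanishing coupling, and our approximation stays accurate when the estimation error tends to zero. Locating the optimal size requires this generality. To our knowledge, the transfer law is new.

**The Cost of Overfitting.** For one machine, Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove dimension-free risk formulas for ridge regression. Our factor $\kappa$ is a federated version of the overfitting coefficient studied by Zhou et al. (2024). Its value for polynomial spectra appears in Mallinar et al. (2022). We use the leave-one-out method of this literature, and we adapt the oversampling idea of Halko, Martinsson, and Tropp (2011) to bound the smallest eigenvalue.

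## 3 Preliminaries

### 3.1 Test Loss and Model Size

A model of size $d$ predicts $\sum_{j\le d}\theta_jx_j$ from features $x_1,x_2,\dots$. Its test loss is the mean squared prediction error. We condition on the *design*, meaning the first $d$ features of the training inputs, and average over all other randomness. The optimal size minimizes this loss over $1\le d<N$.

### 3.2 Local Optimization

A client with data $(X_i,y_i)$ that receives $\theta$ returns

$$\theta_i=\arg\min_{\theta'}\ \|y_i-X_i\theta'\|^2+s\|\theta'-\theta\|^2. \tag{1}$$

For $s>0$ this is FedProx (Li et al. 2020). By $s=0$ we mean the limit $\theta_i=\theta+X_i^+(y_i-X_i\theta)$. This is FedAvg with local gradient descent run to convergence.

## 4 Theoretical Analysis

This section states the transfer law and its consequences. All proofs are in Appendix A.

### 4.1 Problem Setup

There are $n$ clients with $m$ independent samples each, and $N=nm$.

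**Assumption 1.** *The features are $x_j=\sqrt{\lambda_j}z_j$, where $\lambda_j>0$ and the $z_j$ are independent standard Gaussians. On client $i$,*

$$y=\sum_j(v_j+\eta_jg_{ij})z_j+\text{noise},\qquad \sum_j(v_j^2+\eta_j^2)<\infty.$$

*The shifts $g_{ij}$ are independent and standardized, and are drawn once, independently of the inputs. The noise is independent, with mean zero and variance $\sigma^2>0$.*

The loss is quadratic, as in Chen et al. (2025). The numbers $\eta_j$ measure heterogeneity, and $\eta=0$ is the i.i.d. case.

In each round the server averages the updates (1). This iteration converges almost surely for $d<N$, because the average of $X_i^\top(X_iX_i^\top+sI)^+X_i$ has eigenvalues in $(0,1]$. We study four losses:

- $L_{Fed}$ is the loss of the limiting global model on the mixture of the client distributions.
- $L_\infty$ is the smallest loss of a size-$d$ model on that mixture.
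- $L_{Loc}$ is the average loss of the limiting local models, each on its own distribution.
- $L_{Iso}$ is the same average for isolated clients, which apply (1) once from $\theta=0$.

Write $\sigma_d^2=\sigma^2+\sum_{j>d}(v_j^2+\eta_j^2)$. Define $q>0$ and $p_j=\lambda_jq/(1+\lambda_jq)$ by

$$sq+\frac dn+\Big(1-\frac1n\Big)\sum_{j\le d}p_j=m,$$

and set

$$\rho=m-\frac dn-\Big(1-\frac1n\Big)\sum_{j\le d}p_j^2,\qquad \kappa=\frac m\rho,\qquad \varepsilon=\frac{\log^3N}{\sqrt{\min(\rho,d)}}.$$

At $s=0$ we take limits, so that $\rho=m-d$ when $d\le m$. The number $\rho$ counts the residual degrees of freedom per client.

### 4.2 A Transfer Law for Federated Training

**Theorem 1.** *There is an absolute constant $c>0$ such that, if $s\ge0$, $d<N$ and $\varepsilon<c$, then with probability at least $1-N^{-2}$,*

$$L_{Fed}-L_\infty=(1+O(\varepsilon))\,\frac dN\,L_{Loc}, \tag{2}$$

$$L_{Loc}=(1+O(\varepsilon))\,\kappa\Big[\sigma_d^2+\Big(1-\frac1n\Big)\sum_{j\le d}(1-p_j)^2\eta_j^2\Big]. \tag{3}$$

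*The implied constants are absolute.*

The hypothesis only asks that $d$ and $\rho$ exceed a power of $\log N$.

A heuristic for (2) comes from debiasing (Bayati and Montanari 2012; Lee et al. 2017). Adding a suitable multiple of its residual correlations to a local model leaves an error of variance about $L_{Loc}/m$ per coordinate. At the fixed point these corrections sum to zero, so the server is in effect averaging debiased models.

**Remark 1.** The spectrum, the proximal weight and the heterogeneity enter the leading term of (2) only through $L_{Loc}$. This gives our **first theoretical insight:**

- A federation pays the usual estimation cost $d/N$, with the test loss of its local models in place of the noise variance.

### 4.3 Relationship between Two Loss Curves

Measuring $L_{Loc}$ still requires a federated run. The next result removes this requirement when the estimation error is small.

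**Theorem 2.** *Fix a problem with $\sum_j\lambda_j<\infty$. Let $n,m,d,s$ vary so that $\varepsilon\to0$, $\kappa d/N\to0$ and $s/m\to0$. Then*

$$L_{Fed}-L_\infty=(1+o_P(1))\,\frac dN\,L_{Iso}.$$

**Remark 2.** The curve $L_\infty$ does not depend on the training method. Hence our **second theoretical insight:**

- The cost of decentralization at size $d$ can be read from how badly isolated clients overfit at that size.

### 4.4 Optimal Model Size as a Function of the Number of Clients

**Assumption 2.** *We have $\eta=0$ and $B(d):=\sum_{j>d}v_j^2\sim B_0d^{-\beta}$ with $B_0,\beta>0$. As $N\to\infty$, $m=N^{\mu+o(1)}$ for some $0<\mu<1$.*

This is the usual power law for the approximation error. Let $d^*_{Fed}$, $d^*_{Iso}$ and $d^*_{Cen}$ be the optimal sizes for the federation, for isolated clients and for least squares on the pooled data. We consider two families of spectra:

$$\lambda_j=j^{-a}\ (a>1),\quad \kappa_m:=a;\qquad\qquad \lambda_j=e^{-j^\alpha}\ (0<\alpha<1),\quad \kappa_m:=\alpha m^\alpha.$$

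Put $d_0=(\beta B_0N/\sigma^2)^{1/(\beta+1)}$ and $d_1=d_0\kappa_m^{-1/(\beta+1)}$.

**Theorem 3.** *Under Assumptions 1 and 2, the following equivalences hold in probability.*

*(a) For both families and $s=0$, we have $d^*_{Cen}\sim d_0$ and $d^*_{Iso}\sim d_0n^{-1/(\beta+1)}$. The federated optimum is given by this table.*

| Regime | $d^*_{Fed}\sim$ | Optimal loss above $\sigma^2$, relative to centralized |
|---|---|---|
| $m\gg d_0$ | $d_0$ | $1$ |
| $d_1\ll m\ll d_0$ | $m$ | $(d_0/m)^\beta/(\beta+1)$ |
| $m\ll d_1$ | $d_1$ | $\kappa_m^{\beta/(\beta+1)}$ |

*(b) For every summable spectrum and every fixed $s>0$, we have $d^*_{Fed}\sim d_0$.*

**Remark 3.** Fix $N$ and increase $n$. For polynomial spectra the middle regime is empty, and the other two differ only by a constant factor. For $\lambda_j=e^{-j^\alpha}$, the optimum is flat until $n\asymp N^{\beta/(\beta+1)}$. It then falls as $n^{-1}$ until $n\asymp N^{(\alpha+\beta)/(\alpha+\beta+1)}$, and afterwards rises as $n^{\alpha/(\beta+1)}$. All these problems have asymptotically the same $d^*_{Cen}$ and the same $d^*_{Iso}$. In every regime, $d^*_{Fed}/d^*_{Iso}$ grows as a power of $N$. This is our **third theoretical insight:**

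- The centralized optimum, the single-client optimum and the number of clients do not determine the federated optimum, which can even increase with the number of clients.

Thus the two sizing rules that Chen et al. (2025) derive from their bound do not carry over to the converged test loss in this model.

## 5 Validation on a Solvable Case

We report no experiments, but one case can be checked exactly. Take $s=0$, $\eta=0$ and $d<m-1$. The mean of the inverse Wishart distribution gives

$$\mathbb E(L_{Fed}-L_\infty)=\frac{\sigma_d^2\,d}{n(m-d-1)},\qquad \mathbb EL_{Loc}=\frac{\sigma_d^2(m-1)}{m-d-1}.$$

Their ratio is $d/(N-n)$, in agreement with (2). In this case Theorem 1 also recovers the relative efficiency $(N-nd)/(N-d)$ of Dobriban and Sheng (2021).

## 6 Conclusion

A single rule links the local and federated loss curves of Gaussian linear models. It identifies the cost of decentralization with local overfitting, and it determines the optimal model size. Our proofs assume a common feature covariance, exact local solutions and convergence over rounds. Covariate shift and finitely many local SGD steps remain open.

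## Appendix A - Full Proofs for Theoretical Analysis

### A.1 Preliminaries

Let $\ell=\log N$. "With high probability" (w.h.p.) means with probability at least $1-N^{-D}$, for any fixed $D$ and with constants depending on $D$. We intersect only polynomially many such events. For matrices, $O(\cdot)$ refers to the operator norm.

We use three standard inequalities. The last two are Theorems 1.5 and 1.4 of Tropp (2012).

- **Hanson–Wright.** For a standard Gaussian vector $z$, $|z^\top Wz-\operatorname{tr}W|\le C\ell\|W\|_F$, both w.h.p. and in $L^\ell$.
- **Gaussian series.** For fixed matrices $M_a$ of size polynomial in $N$, the $L^\ell$ norm of $\|\sum z_aM_a\|$ is at most $C\sqrt\ell\max(\|\sum M_aM_a^\top\|,\|\sum M_a^\top M_a\|)^{1/2}$.
- **Matrix Bernstein.** For independent centered symmetric $k\times k$ matrices $Y_a\preceq RI$, and $V=\|\sum\mathbb EY_a^2\|$, we have $\Pr(\lambda_{\max}(\sum Y_a)\ge x)\le k\exp(-x^2/(2V+2Rx/3))$.

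It suffices to prove the estimates for $s>0$ with constants independent of $s$. The estimators converge almost surely as $s\downarrow0$, so the estimates pass to the limit.

**Reformulation.** Split $\mathbb R^N$ into client blocks, with projections $E_i$. The *block traces* of a matrix $W$ are $\operatorname{tr}(E_iW)$. Let $Z_j$ be the $N\times n$ matrix whose $i$th column contains client $i$'s values of $z_j$ in block $i$ and zeros elsewhere. Hanson–Wright gives, for fixed $V$,

$$\|VZ_j\|_F\le C\sqrt\ell\,\|V\|_F\qquad\text{w.h.p. and in }L^\ell. \tag{4}$$

Put $u_j=\sqrt{\lambda_j}(\theta_{ij})_{i\le n}$. The limiting local models minimize

$$\frac1s\Big\|y-\sum_jZ_ju_j\Big\|^2+\sum_j\frac{u_j^\top Ju_j}{\lambda_j} \tag{5}$$

with $J=I-\mathbf 1\mathbf 1^\top/n$, and the global model is their mean. Isolated clients minimize (5) with $J=I$. We treat both cases together and put $\nu=\operatorname{rank}(J)/n$.

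Write the minimizer as $u_j=F_jy$ and its residual as $sQy$. This definition and stationarity give

$$I=sQ+\sum_jZ_jF_j,\qquad Z_j^\top Q=JF_j/\lambda_j. \tag{6}$$

Let $K=\sum_j\lambda_jZ_jZ_j^\top$ and $\mathcal V=\bigcap_j\ker((I-J)Z_j^\top)$. By (6), $Q$ is the inverse of the compression of $sI+K$ to $\mathcal V$, extended by zero. The minimum of (5) is $y^\top Qy$.

Let $Q_j$ and $F_k^{(j)}$ refer to the system without feature $j$. They are independent of $Z_j$. Set $A_j=Z_j^\top Q_jZ_j$. Minimizing over $u_j$ last gives

$$F_j=(J/\lambda_j+A_j)^{-1}Z_j^\top Q_j,\qquad Q=Q_j(I-Z_jF_j),\qquad F_k=F_k^{(j)}(I-Z_jF_j). \tag{7}$$

In particular, $0\preceq Q\preceq Q_j\preceq I/s$. Let $t_i$ be the block traces of $Q$, and let $\Pi_j=F_jZ_j=(J/\lambda_j+A_j)^{-1}A_j$. Taking block traces in (6) yields

$$m=st_i+\sum_j(\Pi_j)_{ii}\qquad\text{for every }i. \tag{8}$$

**Deterministic parameters.** In either case define $q$ by $\Phi(q)=m$, where

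$$\Phi(x)=sx+(1-\nu)d+\nu\sum_j\frac{\lambda_jx}{1+\lambda_jx}.$$

Put $\rho=sq+\nu\sum p_j(1-p_j)=m-(1-\nu)d-\nu\sum p_j^2$ and $\kappa=m/\rho$. For the federation this agrees with Section 4.1. Termwise comparison gives

$$|\Phi(xq)-m|\ge\rho\,|x-1|/\max(1,x). \tag{9}$$

Deleting a feature changes $\Phi$ by at most $1$. For large $\rho$ it therefore changes $q$ and $\rho$ by a factor $1+O(1/\rho)$.

### A.2 Proof of First Insight: The Transfer Law

The main task is to show that each $A_j$ is close to $qI$ in operator norm.

**Lemma 1.** *If $W\succeq0$ is fixed, has block traces at most $1$, and satisfies $\|W\|\le\gamma\le1$, then w.h.p.*

$$Z_j^\top WZ_j=\operatorname{diag}(\operatorname{tr}E_iW)+O(\ell\sqrt\gamma).$$

**Proof.** Subtract an independent copy, use Jensen's inequality, and rotate the Gaussian pair by $45^\circ$. This bounds the $L^\ell$ norm of the deviation by twice that of $\|Z'^\top WZ''\|$, where $Z',Z''$ are independent copies of $Z_j$.

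For fixed $V$, the Gaussian series bound controls $\|Z'^\top V\|$ in $L^\ell$ by $C\sqrt\ell\max(\|V\|,\max_i\|E_iV\|_F)$. Since $\|E_iW\|_F^2\le\gamma$, this bound and (4) control both $\|WZ''\|$ and $\max_i\|E_iWZ''\|_F$ by $C\sqrt{\ell\gamma}$. Apply it again with $V=WZ''$, and finish with Markov's inequality. $\square$

**Lemma 2.** *Fix $M,t_0>0$ such that $\delta=\ell^{3/2}\sqrt{M/t_0}$ is sufficiently small. Let $\delta_0=\delta/\sqrt\ell$ and $T=\operatorname{diag}(t_i)$. W.h.p. the following implications hold.*

*(a) If $\|Q_j\|\le M$ and the block traces of $Q_j$ are at least $t_0$, then they equal $(1+O(\delta_0))t_i$, and $A_j=T^{1/2}(I+O(\delta_0))T^{1/2}$.*

*(b) If the hypothesis of (a) holds for all $j$ and $\max t_i\le3\min t_i$, then $t_i=q(1+O(\delta))$ and $A_j=q(I+O(\delta))$.*

**Proof.** (a) Condition on $Q_j$, rescale its blocks to have trace one, and apply Lemma 1. This gives the formula for $A_j$ with the block traces of $Q_j$ in place of $t_i$. In particular, $A_j\succeq t_0I/2$. By (7) and (4),

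$$0\le\operatorname{tr}E_i(Q_j-Q)\le\frac2{t_0}\|E_iQ_jZ_j\|_F^2\le\frac{C\ell M}{t_0}\operatorname{tr}E_iQ_j,$$

which proves (a).

(b) Fix $j$. Put $H=\lambda_jA_j(I+\lambda_jA_j)^{-1}$, $\pi_i=\lambda_jt_i/(1+\lambda_jt_i)$, $\Delta_i=\pi_i(1-\pi_i)$ and $\Delta=\operatorname{diag}(\Delta_i)$. Expanding the inverse and using (a) gives

$$H=\operatorname{diag}(\pi_i)+\Delta^{1/2}O(\delta_0)\Delta^{1/2}.$$

The $\Delta_i$ are within a factor $3$ of each other. Hence the off-diagonal part of row $i$ has Euclidean norm $O(\delta_0\Delta_i)$.

Changing the signs of columns of $Z_j$ preserves its law and conjugates $H$ by the same signs. By Hoeffding's inequality, each off-diagonal row sum is therefore w.h.p. at most $C\sqrt\ell$ times the norm of that part of the row. Writing $x=H\mathbf 1$, we obtain

$$H_{ii}=\pi_i+O(\delta\Delta_i),\qquad x_i=\pi_i+O(\delta\Delta_i)\in(0,1).$$

Suppose $t_i-t_{i'}\ge C'\delta t_i$ for a large constant $C'$. Then $\pi_i-\pi_{i'}\ge C'\delta\Delta_i$. So both $H_{ii}-H_{i'i'}$ and $x_i-x_{i'}$ lie between $3/4$ and $5/4$ times $\pi_i-\pi_{i'}$.

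If $J=I$, then $\Pi_j=H$. Otherwise the Sherman–Morrison formula gives $\Pi_j=H+(\mathbf 1-x)x^\top/\mathbf 1^\top x$, so

$$(\Pi_j)_{ii}-(\Pi_j)_{i'i'}=H_{ii}-H_{i'i'}+(x_i-x_{i'})\frac{1-x_i-x_{i'}}{\mathbf 1^\top x}.$$

The fraction is at least $-1/2$, because $x_i+x_{i'}\le\min(2,\mathbf 1^\top x)$. In both cases $(\Pi_j)_{ii}>(\Pi_j)_{i'i'}$ for every $j$, which contradicts (8).

Thus $t_i=t_1(1+O(\delta))$ and $A_j=t_1(I+O(\delta))$. The trace $\operatorname{tr}\Pi_j=n-\operatorname{tr}[(J/\lambda_j+A_j)^{-1}J]/\lambda_j$ is increasing in $A_j$. Averaging (8) over $i$ therefore gives

$$\Phi((1-C\delta)t_1)\le m\le\Phi((1+C\delta)t_1).$$

Since $\Phi$ is strictly increasing, (b) follows. $\square$

**Lemma 3.** *If $sq\ge C\ell^3$ for a large enough $C$, then w.h.p. $|t_i/q-1|\le1/10$ for all $i$.*

**Proof.** Add the features one at a time. The parameter $q_k$ of the system with $k$ features is at least $q$. For $k=0$, every block trace equals $m/s=q_0$.

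For the inductive step use Lemma 2 with $M=1/s$ and $t_0=q/2$. Part (a), applied to the new feature, shows that the new block traces are at least $t_0$ and within a factor $3$ of each other. Deleting any feature only increases them. So part (b) applies and restores the bound with $q_{k+1}$. $\square$

Multiplying $s$ and all $\lambda_j$ by a common constant does not change the estimators. For the rest of A.2 we may therefore assume $q=1$. We also assume that $\varepsilon$ is sufficiently small.

**Lemma 4.** *Let $M=C\ell/\rho$ and $\delta=\ell^2/\sqrt\rho$. W.h.p., for every $j$, we have $\|Q_j\|\le M$ and $A_j=I+O(\delta)$, and the block traces of $Q$ and $Q_j$ are $1+O(\delta)$.*

**Proof.** Let $h=\lfloor\rho/4\rfloor$ and $s_0=c_0\rho/\ell$, with $c_0$ a small constant. Consider an enlarged system, marked by tildes, that omits feature $j$ and has $m+h$ samples per client and weight $s+s_0$. By (9), $\tilde q\in[1,2]$. By Lemma 3, $\Gamma=\tilde Q$ has block traces at most $3$ w.h.p. Also $\Gamma\preceq I/s_0$.

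Condition on this system. Let $\Omega$ be block diagonal, with independent standard Gaussian blocks of size $h\times(m+h)$. For a row $\omega$ in block $i$, put

$$X_\omega=(s_0/h)\,\Gamma^{1/2}\omega\omega^\top\Gamma^{1/2},\qquad \Sigma_i=\Gamma^{1/2}E_i\Gamma^{1/2}.$$

Then $\mathbb EX_\omega\preceq I/h$, $\sum_\omega\mathbb EX_\omega=s_0\Gamma$, and

$$\sum_\omega\mathbb EX_\omega^2=\frac{s_0^2}h\sum_i\big[(\operatorname{tr}\Sigma_i)\Sigma_i+2\Sigma_i^2\big]\preceq\frac{9s_0}hI.$$

Matrix Bernstein gives $\sum_\omega(\mathbb EX_\omega-X_\omega)\preceq I/2$ w.h.p. For $w\in\tilde{\mathcal V}\cap\ker\Omega$, this says $s_0\|w\|^2\le\frac12w^\top((s+s_0)I+\tilde K)w$, or equivalently

$$w^\top(sI+\tilde K)w\ge s_0\|w\|^2. \tag{10}$$

Let $U$ be a block-diagonal orthonormal basis of $\ker\Omega$, chosen as a function of $\Omega$. The matrices $U^\top\tilde Z_k$, $k\ne j$, have the joint law of the $Z_k$. Their system has $K=U^\top\tilde KU$ and $U\mathcal V=\tilde{\mathcal V}\cap\ker\Omega$. So (10) proves that $\|Q_j\|\le1/s_0=:M$ w.h.p.

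Finally, let $Q'$ belong to the original system with weight $s+s_0$. Since $\|Q\|\le1/s_0$, we have $Q'\preceq Q\preceq2Q'$. By (9), $q'\in[1/2,1]$, and Lemma 3 gives $t_i\in[0.9q',2.2q']$. Apply Lemma 2 with $t_0=1/4$. $\square$

Put $D_j=(J/\lambda_j+I)^{-1}=(I-J)+p_jJ$.

**Lemma 5.** *W.h.p., for all $j$ and $P\in\{J,\,I-J,\,I\}$,*

$$\|PF_j\|_F^2=(1+O(\varepsilon))\,\|PD_j\|_F^2/\rho.$$

**Proof.** By (7) and Lemma 4, $F_j=D_j(I+O(\delta))Z_j^\top Q_j$. Apply Lemma 1 to $Q_j^2/(2M)$ to get

$$F_jF_j^\top=D_j\big[\operatorname{diag}(\operatorname{tr}E_iQ_j^2)+O(\delta M)\big]D_j. \tag{11}$$

Let $b=\operatorname{tr}(Q^2)/n$. Since $Q_j-Q\succeq0$ has rank at most $n$, interlacing gives $\operatorname{tr}(Q_j^2)/n=b+O(M^2)$. The matrix $PD_j^2$ has constant diagonal, so

$$\|PF_j\|_F^2=(b+O(\delta M))\|PD_j\|_F^2.$$

Multiply the first identity in (6) by $Q$, take traces, and use the second. Since $p_j^2/\lambda_j=p_j(1-p_j)$,

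$$n(1+O(\delta))=\operatorname{tr}Q=snb+\sum_j\frac{\|JF_j\|_F^2}{\lambda_j}=(b+O(\delta M))\,n\rho.$$

As $\delta M\rho=O(\varepsilon)$, the claim follows. $\square$

For $P\in\{I-J,I\}$, define $W_P=\sum_jF_j^\top PF_j$. Put $\tau_{I-J}=d/\rho$ and $\tau_I=n\kappa$. We use $P=I-J$ only in the federated case. Lemma 5 gives

$$\operatorname{tr}W_{I-J}=(1+O(\varepsilon))\tau_{I-J},\qquad n+\operatorname{tr}W_I=(1+O(\varepsilon))\tau_I. \tag{12}$$

These estimates also hold after deleting one or two features.

**Lemma 6.** *W.h.p., $\|W_P\|_F\le C\varepsilon\tau_P/\ell$.*

**Proof.** Let $f_j=\|PF_j\|_F^2$. Lemma 5 gives $\|PD_j\|^2\le C\rho f_j$ and $f_j\le C\tau_P/\min(d,\rho)$.

Let $V$ stack the matrices $PF_k^{(j)}$ for $k\neq j$. It is independent of $Z_j$, and $\|V\|_F^2\le C\tau_P$. By (7), (11) and (4),

$$\sum_{k\ne j}\|PF_kF_j^\top P\|_F^2=\|V(I-Z_jF_j)F_j^\top P\|_F^2\le C\big(\|VQ_jZ_j\|_F^2+M^2\|VZ_j\|_F^2\big)\|PD_j\|^2\le\frac{C\ell^3}\rho\tau_Pf_j.$$

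Add the diagonal term, which is at most $f_j^2$, and sum over $j$. This gives $\|W_P\|_F^2\le C\ell^3\tau_P^2/\min(d,\rho)$. $\square$

**Proof of Theorem 1.** Let $e_j\in\mathbb R^n$ be $u_j$ minus the clients' true coefficients. Then

$$L_{Fed}-L_\infty=\frac1n\sum_j\mathbb E\|(I-J)e_j\|^2,\qquad L_{Loc}=\sigma_d^2+\frac1n\sum_j\mathbb E\|e_j\|^2,$$

where the expectations are conditional on the design. The common target $v$ causes no error, because $J\mathbf 1=0$. The noise and the shifts of the individual features are uncorrelated, so their contributions add. We prove the law for each separately.

*Noise.* Together with the omitted features, the noise has covariance $\sigma_d^2I$. By (12), it contributes $\kappa\sigma_d^2$ to $L_{Loc}$ and $\kappa\sigma_d^2d/N$ to $L_{Fed}-L_\infty$, up to factors $1+O(\varepsilon)$.

*Shift of feature $j$.* For labels $Z_jg$, (7) gives $e_j=-Gg$ and $e_k=F_k^{(j)}Z_jGg$ for $k\ne j$, where

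$$G=I-\Pi_j=(J/\lambda_j+A_j)^{-1}J/\lambda_j=(1-p_j)(I+O(\delta))J.$$

If $\nu=0$, there is no contribution. Otherwise $\nu\ge1/2$.

Put $Y=Z_j^\top W_P^{(j)}Z_j$. Both $\operatorname{tr}Y$ and $\mathbf 1^\top Y\mathbf 1$ are Gaussian quadratic forms with conditional mean $\operatorname{tr}W_P^{(j)}$. By Hanson–Wright and Lemma 6 for the system without $j$, they deviate from it by $O(\varepsilon\tau_P)$ w.h.p. Hence

$$\operatorname{tr}(G^\top YG)=(1-p_j)^2\big[\nu\operatorname{tr}W_P^{(j)}+O(\varepsilon\tau_P)\big].$$

We also have

$$\|G\|_F^2=(1+O(\delta))(1-p_j)^2\nu n,\qquad \|(I-J)G\|_F^2\le C\delta^2(1-p_j)^2\le C\varepsilon\tau_{I-J}(1-p_j)^2.$$

The contribution of this shift is $\frac{\eta_j^2}{n}[\|PG\|_F^2+\operatorname{tr}(G^\top YG)]$. By (12), for $P=I$ it equals

$$(1+O(\varepsilon))\,\kappa\nu(1-p_j)^2\eta_j^2. \tag{13}$$

For $P=I-J$ it equals $d/N$ times an expression of the same form. Summing these nonnegative contributions proves (2) and (3). $\square$

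### A.3 Proof of Second Insight: The Relationship between Two Loss Curves

**Proof of Theorem 2.** By continuity we may take $s>0$. The functions $\Phi$ of the federated and isolated systems differ by at most $d/n=\rho\cdot\kappa d/N=o(\rho)$. By (9), their values of $q$ are asymptotically equal, and hence so are their values of $\rho$ and $\kappa$.

For isolated clients, $q\ge m/(s+\sum\lambda_j)\to\infty$. By dominated convergence, $\sum_{j\le d}(1-p_j)^2(v_j^2+\eta_j^2)\to0$ in both systems. So (3) gives $L_{Loc}\sim\kappa\sigma_d^2$. By (12) and (13) with $J=I$, the noise and shifts contribute $(1+o_P(1))\kappa\sigma_d^2$ to $L_{Iso}$.

It remains to bound the bias that $v$ causes for isolated clients. Multiply each client's feature columns by independent random signs. This preserves the law of the design, and it has the same effect on the bias as replacing $v_j$ by independent coefficients $\pm v_j$. By (13), the mean bias over these signs is w.h.p. at most $C\kappa\sum(1-p_j)^2v_j^2=o(\kappa)$. Markov's inequality shows that the bias is $o_P(\kappa)$.

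Thus $L_{Iso}/L_{Loc}\to1$ in probability, and (2) completes the proof. $\square$

### A.4 Proof of Third Insight: The Optimal Model Size

**Lemma 7.** *Suppose $m\to\infty$ and $\sum_{j\le d}p_j\sim m$. For polynomial spectra assume $d/m\to\infty$. For $\lambda_j=e^{-j^\alpha}$ assume $\liminf d/m>1$. Then $\sum_{j\le d}p_j(1-p_j)\sim m/\kappa_m$.*

**Proof.** In the polynomial case write $q=x^a$, so that $p_j=1/(1+(j/x)^a)$. The constraint forces $x\asymp m$. The two sums are then asymptotic to

$$x\int_0^\infty\frac{du}{1+u^a}\qquad\text{and}\qquad x\int_0^\infty\frac{u^a\,du}{(1+u^a)^2}.$$

Integration by parts shows that their ratio is $a$.

In the other case write $q=e^{x^\alpha}$, so that $p_j=1/(1+e^{j^\alpha-x^\alpha})$. Whenever $x\to\infty$ and $\liminf d/x>1$, we have $\sum p_j\sim x$. Monotonicity in $x$ therefore gives $x\sim m$.

Substitute $j=x+ux^{1-\alpha}/\alpha$. Then $j^\alpha-x^\alpha\to u$. For $j\le2x$ we have $p_j(1-p_j)\le e^{-c|u|}$, and the remaining terms sum to $o(1)$. Hence

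$$\sum p_j(1-p_j)\sim\frac{x^{1-\alpha}}\alpha\int_{\mathbb R}\frac{e^u\,du}{(1+e^u)^2}\sim\frac m{\alpha m^\alpha}.\qquad\square$$

**Proof of Theorem 3.** By a union bound, the estimates of A.2 hold simultaneously for all sizes with $\varepsilon\le1/\ell$, with probability tending to one. At every size where we use them, $d$ and $\rho$ are at least a positive power of $N$. At such sizes,

$$L_{Fed}-\sigma^2\sim B(d)+\sigma^2\kappa d/N. \tag{14}$$

The global estimator is linear and unbiased. Let $\mathbf Z$ be the pooled standardized design. The Gauss–Markov theorem and the inequality $\operatorname{tr}(\mathbf Z^\top\mathbf Z)^{-1}\ge d^2/\|\mathbf Z\|_F^2$ give, simultaneously for all $d<N$,

$$L_{Fed}-\sigma^2\ge B(d)+(1-o(1))\sigma^2d/N. \tag{15}$$

This includes pooled least squares, which is the case $n=1$.

For $k>0$, the function $B_0d^{-\beta}+\sigma^2kd/N$ is minimized at $d=d_0k^{-1/(\beta+1)}$, where it equals $(\beta+1)B_0d^{-\beta}$. Any sequence that attains this value asymptotically is equivalent to the minimizer. Consequently, if $\kappa\to1$ at size $\lfloor d_0\rfloor$, then (14) and (15) show that the optimal size is equivalent to $d_0$. This settles three cases:

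- For pooled least squares, $\kappa=N/(N-d)$.
- In the first row of the table, $\kappa=m/(m-d)$.
- In part (b), $q\le m/s$, so $\sum p_j^2\le\sum\min(1,\lambda_jm/s)=o(m)$.

Now let $s=0$ and $m\ll d_0$. Fix a small $\gamma>0$. At $d=\lfloor(1-\gamma)m\rfloor$ we have $\kappa\sim1/\gamma$ and $m/N\ll m^{-\beta}$, so

$$L_{Fed}-\sigma^2\sim B_0((1-\gamma)m)^{-\beta}. \tag{16}$$

By (15), only sizes $d=O(Nm^{-\beta})=o(N)$ can be optimal. For such $d>m$, we have $\sum p_j=(N-d)/(n-1)\sim m$. Hence $\kappa\sim\kappa_m$ uniformly in the ranges of Lemma 7.

*Second row.* This regime occurs only for $\lambda_j=e^{-j^\alpha}$. Sizes below $(1-2\gamma)m$ lose to (16) because of $B(d)$. Sizes above $(1+\gamma)m$ have estimation error at least $(1-o(1))\sigma^2\kappa_mm/N$. This is much larger than $m^{-\beta}$, because $m\gg d_1$. Letting $\gamma\downarrow0$ gives $d^*_{Fed}\sim m$, with excess loss equivalent to $B_0m^{-\beta}$.

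*Third row.* Sizes below $\sqrt{md_1}$ have $B(d)\gg d_1^{-\beta}$. For larger sizes, (14) holds with $\kappa_m$ in place of $\kappa$. So $d^*_{Fed}\sim d_1$, with excess loss equivalent to $(\beta+1)B_0d_1^{-\beta}$.

*Isolated clients.* For $d\le m$, each client performs least squares. The argument for (15) bounds the excess loss below by $B(d)+(1-o(1))\sigma^2d/m$. By Lemma 5, this is attained at $d\sim d_0n^{-1/(\beta+1)}$, where the excess loss is of order $m^{-\beta/(\beta+1)}$.

For $m<d\le m\ell$, each client's map from labels to standardized coefficients is a right inverse of its standardized design $\mathbf Z_i$. Its squared Frobenius norm is therefore at least $m^2/\|\mathbf Z_i\|_F^2\ge1/(2\ell)$. For $d>m\ell$, (12) and Lemma 7 bound the excess loss below by a positive constant. Neither range can contain the optimum, so $d^*_{Iso}\sim d_0n^{-1/(\beta+1)}$. $\square$
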